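\documentclass[11pt]{article}
\usepackage[a4paper, margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}

\title{Exponential Concentration in Stochastic Approximation\\ via a Moving Barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Law, Walton and Yang proved that a stochastic approximation algorithm with non-vanishing drift has an error that is exponentially concentrated on the scale of its step size. We give a short, self-contained proof of their theorem, for all step sizes $a/(u+t)^\gamma$ with $a,u>0$ and $\gamma\in[0,1]$, with explicit constants. We measure the error from a deterministic barrier that reaches zero at the time of interest. While the steps are too large to be controlled, the barrier lies above every possible value of the error. The theorem then follows from one induction that starts at time zero. The same argument, together with a one-dimensional example, identifies all non-increasing step sizes for which the theorem holds.
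\end{abstract}

\section{Introduction}

We study stochastic algorithms whose objective decreases in expectation by a fixed multiple of the step size $\alpha_t$, until the error is itself of order $\alpha_t$. A standard example is projected stochastic gradient descent on a sharp convex function. The main theorem of \citet{LWY} states that the error of such an algorithm, divided by $\alpha_t$, has an exponential tail uniformly in time. For $\alpha_t=a/(u+t)$ this gives the rate $O(1/t)$, however small $a$ is. We show that this theorem needs little more than the argument for a constant step size.

We first describe the earlier work and what we take from it.
\smallskip

\noindent\textit{Drift Conditions and Exponential Bounds.}
The constant step size case is due to \citet{Hajek}. A second-order expansion shows that the exponential of the process contracts in mean above a threshold. Below the threshold it has bounded mean after one step. We use both observations, and we prove them where they are needed. Closing this argument by induction is also standard; see, for instance, the drift lemma of \citet{Neely}.
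\smallskip

\noindent\textit{Decreasing Step Sizes.}
To bound the error at time $t+1$, \citet{LWY} fix an exponent of order $1/\alpha_t$. We do the same. This exponent is too large for the early steps, so they restart the process at time $\lfloor t/2^n\rfloor$ and expand a time-dependent recursion into a sum of products. They estimate the products by comparing $\sum\alpha_k$ with $\sum\alpha_k^2$. They then choose $n$ and a burn-in time, separately for $\gamma<1$ and $\gamma=1$. Theirs is the only earlier proof of the theorem that we know of. For the different setting of contractive stochastic approximation, \citet{CMZ} let the exponent grow as the algorithm runs. Their theorem for multiplicative noise takes $\alpha_t=a/(u+t)$ with $a$ sufficiently large.
\smallskip

\noindent\textit{Compensating the Drift.}
Adding accumulated drift to a process is a familiar way to obtain a supermartingale; see \citet{KW} for its use over a fixed horizon. Our barrier is a compensator of this kind, normalized to vanish at the final time. The new observation is that, with this normalization, the steps that are too large for Hajek's estimate need no estimate at all. This removes the restart, the sum of products and the burn-in time.

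\subsection{Organization.}
Section~\ref{sec:setting} fixes notation. Section~\ref{sec:main} explains the idea, states the concentration theorem, and characterizes the step sizes for which it holds. Section~\ref{sec:proofs} contains the proofs; the whole proof of the concentration theorem is Section~\ref{sec:proof1}. Section~\ref{sec:examples} gives three examples.

\section{Problem setting and initial assumptions}\label{sec:setting}

The setting is that of \citet{LWY}. We refer to their results by the numbering of the arXiv version.
\smallskip

\noindent\textit{Optimization Notation.}
The set $\mathcal X\subset\mathbb R^d$ is nonempty, compact and convex. The function $f:\mathcal X\to\mathbb R$ is continuous and attains its minimum at $\bm x^\star$. We write $F:=\max_{\mathcal X}f-\min_{\mathcal X}f$, and $\Pi_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$.
\smallskip

\noindent\textit{Stochastic Iterations.}
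The iterates $\bm x_0,\bm x_1,\dots$ lie in $\mathcal X$ and are adapted to a filtration $\{\mathcal F_t\}_{t\ge0}$. The step sizes $\alpha_t$ are deterministic, positive and non-increasing. We write $\E_t[\,\cdot\,]$ for $\E[\,\cdot\mid\mathcal F_t]$, and we denote the error by
\[
V_t:=f(\bm x_t)-f(\bm x^\star)\in[0,F].
\]
Empty sums are zero.

\section{Main Results}\label{sec:main}

\subsection{Informal description of the argument}

The natural Lyapunov function is $e^{JV_s/\alpha_s}$ for a small constant $J$. However, when $\alpha_s=a/(u+s)$, changing the denominator from $\alpha_s$ to $\alpha_{s+1}$ adds $V_{s+1}/a$ to the rescaled error. For small $a$ this can outweigh the drift. If we instead fix a time $t$ and use $e^{JV_s/\alpha_t}$, then we need the moment generating function of the $s$th normalized increment at the point $J\alpha_s/\alpha_t$. We control this only when $\alpha_s/\alpha_t$ is bounded.

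The remedy is to replace $V_s$ by $V_s-b_s$, where the barrier $b_s$ descends at half the speed of the drift and reaches zero at time $t+1$. Half of the drift survives, and the final value is unchanged. Going backward in time, the barrier rises above $F$ before the step size has grown by more than a constant factor. So at each time, either the step is small enough for Hajek's estimate, or the Lyapunov function is at most one.

\subsection{The Exponential Concentration Bound}

There are two hypotheses.

\begin{assumption}[Drift Condition]
There are constants $\kappa,B>0$ such that, for all $t\ge0$,
\begin{equation}\label{C1}\tag{C1}
\E_t[V_{t+1}-V_t]\le-2\kappa\alpha_t\qquad\text{on the event }\{V_t\ge\alpha_tB\}.
\end{equation}
\end{assumption}

\begin{assumption}[Moment Condition]
There are a constant $\lambda>0$ and a random variable $Y\ge0$ with $\E[e^{\lambda Y}]<\infty$ such that, for all $t\ge 0$ and $y\ge0$,
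\begin{equation}\label{C2}\tag{C2}
\Prob\big(|V_{t+1}-V_t|\ge\alpha_ty\;\big|\;\mathcal F_t\big)\le\Prob(Y\ge y).
\end{equation}
\end{assumption}

The following is Theorem~1 of \citet{LWY}.

\begin{theorem}\label{thm:main}
Let $\alpha_t=a/(u+t)^\gamma$ with $a,u>0$ and $\gamma\in[0,1]$, and suppose that \eqref{C1} and \eqref{C2} hold. Then there are constants $I,J,K>0$ such that, for all $t\ge0$ and $z\ge0$,
\begin{equation}\label{eq:tail}
\Prob\big(f(\bm x_{t+1})-f(\bm x^\star)\ge z\big)\le Ie^{-Jz/\alpha_t}
\end{equation}
and
\begin{equation}\label{eq:mean}
\E\big[f(\bm x_{t+1})-f(\bm x^\star)\big]\le K\alpha_t.
\end{equation}
\end{theorem}

Our proof gives the constants
\begin{equation}\label{eq:IJK}
J=\frac QR,\qquad
I=\max\Big\{e^{QF/\alpha_0},\ \frac{2De^{QB}}{\kappa J}\Big\},\qquad
K=\frac{\log I}{J},
\end{equation}
where
\begin{equation}\label{eq:DQR}
D:=e^{\lambda\kappa}\,\E[e^{\lambda Y}],\qquad
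Q:=\frac{\kappa\lambda^2}{2D},\qquad
R:=\exp\Big(\frac{\gamma(1+1/u)F}{a\kappa}\Big).
\end{equation}

\begin{remark}[Comparison with the original proof]
\citet{LWY} reach Theorem~\ref{thm:main} through their Lemmas 3, 4, 5 and 10 and their Propositions 1 and 2. From this chain we keep Hajek's one-step estimate, which is the first part of their Lemma~4. The rest is replaced by the barrier and one inequality between consecutive step sizes. In particular, our recursion has a constant contraction factor, and all values of $t$ and $\gamma$ are treated together.
\end{remark}

\subsection{Admissible Step Sizes}

The proof uses the formula for $\alpha_t$ only to bound the quantity
\[
\mathcal R(\ell):=\sup\Big\{\frac{\alpha_s}{\alpha_t}\ :\ 0\le s\le t,\ \sum_{k=s+1}^t\alpha_k\le\ell\Big\}.
\]
Such a bound is also necessary. To see this, take $F>0$ and consider projected stochastic gradient descent for $f(x)=x$ on $\mathcal X=[0,F]$:
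\begin{equation}\label{eq:example}
x_0=0,\qquad x_{t+1}=\Pi_{[0,F]}\big(x_t-\alpha_t(2-w_t)\big),
\end{equation}
where the $w_t$ are independent exponential random variables with mean one. The next result is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:steps}
Let $\{\alpha_t\}_{t\ge0}$ be any positive non-increasing sequence.

\noindent a) If \eqref{C1} and \eqref{C2} hold and $\mathcal R(F/\kappa)<\infty$, then \eqref{eq:tail} and \eqref{eq:mean} hold, with the constants \eqref{eq:IJK} and $R=\mathcal R(F/\kappa)$.

\noindent b) The iteration \eqref{eq:example} satisfies \eqref{C1} and \eqref{C2}. If it satisfies \eqref{eq:tail} for some $I,J>0$, then $\mathcal R(F/4)<\infty$. If moreover $\alpha_t=a/(u+t)$, then $J\le2e^{-F/(4a)}$.
\end{theorem}

Thus a step size sequence gives exponential concentration for every problem satisfying \eqref{C1} and \eqref{C2} if and only if $\mathcal R(\ell)<\infty$ for every $\ell>0$. Part b) also shows that, for $\gamma=1$, the exponential dependence of $J$ on $F/a$ cannot be avoided.

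\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:proof1}

\begin{proof}
We use the constants \eqref{eq:IJK} and \eqref{eq:DQR}. Since $D\ge e^{\lambda\kappa}\ge\lambda\kappa+(\lambda\kappa)^2/2$, we have $J\le Q\le\min\{\lambda,1/\kappa\}$.
\smallskip

\noindent\textit{One step.}
Let $\xi_s:=\kappa+(V_{s+1}-V_s)/\alpha_s$. By \eqref{C2}, $\E_s[e^{\lambda|\xi_s|}]\le D$. By \eqref{C1}, $\E_s[\xi_s]\le-\kappa$ when $V_s\ge\alpha_sB$. For $0\le h\le Q$, the exponential series gives $e^{hx}\le1+hx+(h/\lambda)^2e^{\lambda|x|}$, and the choice of $Q$ gives $(h/\lambda)^2D\le\kappa h/2$. Hence, for such $h$,
\begin{equation}\label{eq:onestep}
\E_s[e^{h\xi_s}]\le
\begin{cases}
1-\kappa h/2&\text{if }V_s\ge\alpha_sB,\\
D&\text{otherwise.}
\end{cases}
\end{equation}

\noindent\textit{The barrier.}
Fix $t\ge0$. For $0\le s\le t+1$, define
\[
b_s:=\kappa\sum_{k=s}^t\alpha_k
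\qquad\text{and}\qquad
Z_s:=\exp\Big(\frac{J}{\alpha_t}(V_s-b_s)\Big).
\]
For $k\ge1$ we have $\alpha_k\ge a/(u+k)$, and so
\[
\log\frac{\alpha_{k-1}}{\alpha_k}\le\frac{\gamma}{u+k-1}\le\frac{\gamma(1+1/u)}{a}\,\alpha_k.
\]
Summing over $s<k\le t$ shows that, for $0\le s\le t$,
\begin{equation}\label{eq:dichotomy}
b_{s+1}\le F\quad\Longrightarrow\quad\alpha_s\le R\alpha_t.
\end{equation}

\noindent\textit{The induction.}
We claim that $\E[Z_s]\le I$ for $0\le s\le t+1$. If $b_1>F$, then $Z_0\le1$. Otherwise $J/\alpha_t\le Q/\alpha_0$ by \eqref{eq:dichotomy}, and $Z_0\le e^{QF/\alpha_0}$. In both cases the claim holds for $s=0$.

Suppose it holds for some $s\le t$. If $b_{s+1}>F$, then $Z_{s+1}\le1\le I$. Otherwise $h:=J\alpha_s/\alpha_t$ lies in $[J,Q]$ by \eqref{eq:dichotomy}. Now $Z_{s+1}=Z_se^{h\xi_s}$, and $Z_s\le e^{hB}\le e^{QB}$ when $V_s<\alpha_sB$. So \eqref{eq:onestep} and the choice of $I$ give
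\begin{equation}\label{eq:recursion}
\E[Z_{s+1}]\le\Big(1-\frac{\kappa J}{2}\Big)\E[Z_s]+De^{QB}\le I.
\end{equation}
This proves the claim.

Since $b_{t+1}=0$, the claim for $s=t+1$ reads $\E[e^{JV_{t+1}/\alpha_t}]\le I$. Markov's inequality gives \eqref{eq:tail}, and Jensen's inequality gives \eqref{eq:mean}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:steps}}

\begin{proof}
a) With $R=\mathcal R(F/\kappa)$, the implication \eqref{eq:dichotomy} holds by definition. The rest of the proof of Theorem~\ref{thm:main} uses only that the step sizes are positive and non-increasing.

b) Let $\mathcal F_t$ be generated by $w_0,\dots,w_{t-1}$. If $x_t\ge2\alpha_t$, then the point being projected in \eqref{eq:example} is non-negative, so the projection cannot increase it. Hence \eqref{C1} holds with $\kappa=1/2$ and $B=2$. Also $|x_{t+1}-x_t|\le\alpha_t(2+w_t)$, so \eqref{C2} holds with $Y=2+w_0$ and $\lambda=1/2$.

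Take $s\le t$ with $\sum_{k=s+1}^t\alpha_k\le F/4$. If $w_s\ge2+F/\alpha_s$, then $x_{s+1}=F$. Step $k$ lowers the iterate by at most $2\alpha_k$, so on this event $x_{t+1}\ge F/2$. Therefore \eqref{eq:tail} implies
\[
e^{-2-F/\alpha_s}\le\Prob(x_{t+1}\ge F/2)\le Ie^{-JF/(2\alpha_t)}.
\]
Taking logarithms and rearranging,
\begin{equation}\label{eq:necessary}
J\,\frac{\alpha_s}{\alpha_t}\le2+\frac{2(2+\log I)}{F}\,\alpha_s.
\end{equation}
Here $I\ge1$, by \eqref{eq:tail} with $z=0$, and $\alpha_s\le\alpha_0$. So $\mathcal R(F/4)<\infty$.

For $\alpha_k=a/(u+k)$, let $t$ be the largest integer with $u+t\le(u+s)e^{F/(4a)}$. Then
\[
\sum_{k=s+1}^t\alpha_k\le a\log\frac{u+t}{u+s}\le\frac F4,
\]
so \eqref{eq:necessary} applies. As $s\to\infty$, we have $\alpha_s\to0$ and $\alpha_s/\alpha_t\to e^{F/(4a)}$. Hence $Je^{F/(4a)}\le2$.
\end{proof}

\section{Applications and Examples}\label{sec:examples}

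\noindent\textbf{Step Decay.}
Let $\alpha_t=2^{-\lfloor\log_2(t+1)\rfloor}$. Each block of equal steps sums to one. If $\alpha_s/\alpha_t=2^m$, then at least $m-1$ whole blocks lie between $s$ and $t$. So $\mathcal R(\ell)\le2^{\ell+1}$, and Theorem~\ref{thm:steps}a) gives exponential concentration on the scale $1/t$. This schedule violates the condition $(\alpha_t-\alpha_{t+1})/\alpha_t\to0$, which is assumed in Proposition~1 of \citet{LWY}.
\smallskip

\noindent\textbf{Steps that Decay Too Quickly.}
Let $\alpha_t=1/\big((t+2)\log(t+2)\big)$. If $t+2=(s+2)^2$, then comparison with an integral gives $\sum_{k=s+1}^t\alpha_k\le\log2$, while $\alpha_s/\alpha_t=2(s+2)$. So $\mathcal R(\log2)=\infty$. By Theorem~\ref{thm:steps}b), the bound \eqref{eq:tail} fails for the iteration \eqref{eq:example} with $F=4\log2$, even though $\sum_t\alpha_t=\infty$.
\smallskip

\noindent\textbf{Constant Steps on an Unbounded Set.}
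For their linear convergence results, \citet{LWY} use a bound for $\alpha_t\equiv\alpha$ that does not need $F<\infty$. Our induction gives one as well. Take $J=Q$ and a deterministic starting point. Then $h=Q$ at every step, so the first inequality in \eqref{eq:recursion} holds for all $s\le t$ without reference to $F$. Therefore
\[
\E\big[e^{QV_{t+1}/\alpha}\big]\le\max\Big\{e^{Q(V_0/\alpha-\kappa(t+1))},\ \frac{2De^{QB}}{\kappa Q}\Big\}.
\]

\section{Conclusions}

When the error is measured from a barrier that vanishes at the final time, decreasing step sizes add only one case to Hajek's argument, and in that case the Lyapunov function is at most one. This proves the theorem of \citet{LWY} under its original hypotheses, so any algorithm shown to satisfy \eqref{C1} and \eqref{C2} is covered as before. For non-increasing step sizes, the one property that the proof uses is also necessary.

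\end{document}
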